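# Graph Distances from Spectral Attention, without Size Limits and at Optimal Precision

Claude

*Autonomous unpublished manuscript*

## Abstract

Spectral attention scores a pair of nodes by one entry of a function of the graph Laplacian. Garg (2024) showed that, once the number of nodes is fixed, such a score can be decoded into any function of the shortest-path distance. The argument provides neither an explicit filter nor a bound on the accuracy with which the score must be known. In this work, we give one explicit filter that works exactly on graphs of every size with maximum degree at most $\Delta$, and we characterize the functions of distance that can be expressed in this size-free way. We then determine the required precision. For even $\Delta\ge4$, resolving all distances up to $R$ from $H$ spectral scores takes
$$(1+o(1))\,\max\{R,\ R^2/(2H)\}\,\log_2(\Delta/2)$$
bits per score. The lower bound holds for all filters and all decoders. For every $\Delta\ge3$ and every finite-range function of distance, we determine the precision up to a constant factor.

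## 1 Introduction

A Graph Transformer lets every node attend to every other node, so it has to be told which nodes are close. Graphormer (Ying et al., 2021) supplies shortest-path distances directly, and GRIT (Ma et al., 2023) learns from a vector of random-walk probabilities. Eigenformer (Garg, 2024) uses a single number per pair and head: it applies a learned filter $\phi_2$ to the Laplacian spectrum and a learned decoder $\phi_1$ to each entry of the resulting matrix.

The main theoretical support for this design is Proposition 1 of Garg (2024). For each $n$, suitable $\phi_1,\phi_2$ approximate, on all $n$-node graphs, (1) any polynomial in the normalized adjacency matrix and (2) any function of the shortest-path distance. Part (1) is the spectral theorem and does not depend on $n$. Part (2) perturbs a filter until finitely many scores are distinct and then interpolates through them. Both functions therefore depend on $n$, and nothing controls how close the scores of different distances may be.

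**Main contributions:** We ask whether one filter can serve all graph sizes, and how well the best filter separates distances. Specifically:

- We make part (2) exact, explicit and independent of the number of nodes. The filter depends only on a degree bound, which cannot be dropped. We also characterize the expressible functions of distance (Proposition 1).
- We find the optimal trade-off between range, number of filters and precision, including the leading constant for even degree bounds. Our single filter attains it at all ranges simultaneously (Proposition 2).
- For any given filters, we construct a regular graph in which one node has almost the same scores with two nodes at different distances. Graphs of size polynomial in the range already force quadratic precision on a single filter (Proposition 3).

## 2 Theoretical Motivations

We first recall why spectral scores carry distance information, and then define their precision.

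### 2.1 Spectral scores

Fix $\Delta\ge3$. Let $\mathbb G_\Delta$ be the class of finite simple undirected graphs, of any size, with all degrees in $\{1,\dots,\Delta\}$. Write $N=D^{-1/2}AD^{-1/2}$, and let $(\lambda_k,u_k)$ be orthonormal eigenpairs of $L_{norm}=I-N$. The *score* of a pair of nodes is
$$s[i,j]=\sum_k u_k[i]\,u_k[j]\,\phi_2(\lambda_k)=g(N)[i,j],\qquad g(x)=\phi_2(1-x),$$
and the attention logit is $\phi_1(s[i,j])$. For every symmetric $M$ with spectrum in $[-1,1]$,
$$|g(M)[i,j]|\le\|g(M)\|\le\sup|g|.\tag{1}$$

Let $SPD[i,j]\in\{0,1,\dots,\infty\}$ be the shortest-path distance. A polynomial in $N$ of degree less than $SPD[i,j]$ has zero $(i,j)$ entry. The Chebyshev polynomial $T_d$ is bounded by $1$ on $[-1,1]$ and has leading coefficient $2^{d-1}$ for $d\ge1$. Since $N$ is nonnegative and at least $1/\Delta$ on edges,
$$SPD[i,j]=d<\infty\quad\Longrightarrow\quad T_d(N)[i,j]\ge\tfrac12(\Delta/2)^{-d}.\tag{2}$$

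### 2.2 Margin and precision

A *profile* is a function $f:\{0,1,\dots,\infty\}\to\mathbb R$. Its *jump set* is $J=\{k<\infty:f(k)\ne f(k+1)\}$. The profile has *finite range* $R$ if $R=\max J$ exists and $f(\infty)=f(R+1)$. In that case we put $m=\sum_{k\in J}k$.

We allow $H$ channels, that is, a filter $\phi_2:[0,2]\to[-1,1]^H$ and a decoder that reads all $H$ scores. The case $H=1$ is one Eigenformer head, and the bound on $\phi_2$ fixes the scale. The *margin* of the filter is
$$\gamma=\inf\big\{\|s_G[i,j]-s_{G'}[i',j']\|_\infty:\ G,G'\in\mathbb G_\Delta,\ f(SPD_G[i,j])\ne f(SPD_{G'}[i',j'])\big\}.$$
Some decoder tolerates every error smaller than $\gamma/2$ in the scores, and no decoder tolerates all errors up to a larger size. Also, a decoder that approximates an integer-valued profile within $1/4$ has Lipschitz constant at least $1/(2\gamma)$. We define the *precision* of $f$ by
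$$P(f,\Delta,H)=\inf_{\phi_2}\ \log_2(1/\gamma).$$
The infimum includes discontinuous filters.

## 3 Model Architecture

In this section, we specify the filter and decoder of a spectral attention head and show that their precision is optimal.

### 3.1 One filter for all graph sizes

Define
$$\phi_2^\Delta(\lambda)=\frac12\sum_{k=0}^\infty 9^{-k}\Big(\frac2\Delta\Big)^{k(k-1)/2}T_k(1-\lambda).\tag{3}$$

**Proposition 1.** *For a profile $f$ and $H=1$, the following are equivalent.*

1. *$f(d)\to f(\infty)$ as $d\to\infty$.*
2. *With the filter (3), some continuous $\phi_1:\mathbb R\to\mathbb R$ satisfies $\phi_1(s[i,j])=f(SPD[i,j])$ for all pairs in all graphs of $\mathbb G_\Delta$.*
3. *For every $\epsilon>0$, some continuous $\phi_1,\phi_2$ satisfy $|\phi_1(s[i,j])-f(SPD[i,j])|\le\epsilon$ for all such pairs.*

*If $f$ has finite range, exact equality is attained by ReLU networks $\phi_1,\phi_2$ with one hidden layer each, where $\phi_1$ has $2|J|$ hidden units. Without the degree bound, statement 3 forces $f$ to be constant on $\{1,2,\dots,\infty\}$.*

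*Proof:* At distance $d$, the first $d$ terms of (3) contribute nothing, and by (2) the next term dominates the rest. Different distances thus occupy disjoint intervals of scores, which accumulate only at $0$. Details are in Appendix A.1.

To recover part (2) of Garg's proposition, take $\Delta=\max\{3,n-1\}$ and reset $f(d)=f(\infty)$ for $d\ge n$. The error is zero and the decoder has at most $2n$ hidden units.

### 3.2 Optimal precision

Let $\rho=\sqrt{\lfloor\Delta/2\rfloor\lceil\Delta/2\rceil}$, which equals $\Delta/2$ for even $\Delta$.

**Proposition 2.** *Fix $\Delta\ge3$ and let $f$ have finite range $R$. The following hold as $R\to\infty$, uniformly in $f$ and $H\ge1$.*

1. *For every jump set,*
$$(1-o(1))\max\Big\{R,\frac mH\Big\}\log_2\rho\ \le\ P(f,\Delta,H)\ \le\ (1+o(1))\Big(R+\frac mH\Big)\log_2\Delta.$$
2. *If $J=\{0,\dots,R\}$, as for $f(d)=\min\{d,R+1\}$, then*
$$(1-o(1))\max\Big\{R,\frac{R^2}{2H}\Big\}\log_2\rho\ \le\ P(f,\Delta,H)\ \le\ (1+o(1))\max\Big\{R,\frac{R^2}{2H}\Big\}\log_2\frac\Delta2.$$
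*For even $\Delta$ the two sides agree. For $H=1$ the filter (3) attains this upper bound.*

*Proof:* Detecting a jump at $k$ uses a number of bits proportional to $k$ in one channel. The upper bounds follow by balancing these costs over the channels. The lower bounds follow from Proposition 3. Details are in Appendix A.2.

**Proposition 3.** *Let $J$ be a finite set of nonnegative integers with maximum $R\ge1$. Put*
$$r=\lceil\log_2(\Delta R^2)\rceil,\qquad m'=\sum_{\ell\in J}\max\{0,\ell-6r-2\},$$
*and assume $R\ge6r+2$. For every $\phi_2:[0,2]\to[-1,1]^H$ there are a connected $\Delta$-regular graph, nodes $i,j,j'$ and $\ell\in J$ such that $SPD[i,j]=\ell$, $SPD[i,j']=\ell+1$ and*
$$\|s[i,j]-s[i,j']\|_\infty\le\beta^{-\max\{R-6r,\ m'/H\}},\tag{4}$$
*where $\beta=\rho$. If $\Delta\ge4$ and $q$ is the largest power of two with $q\le\Delta/2$, the same holds with $\beta=\sqrt q$ on a graph with $O(\Delta^5R^6)$ nodes.*

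*Proof:* We build a family of graphs, indexed by integer vectors $z\neq0$, on which the score difference is, up to sign, an exactly linear function of $z$ for every filter. The first nonzero coordinate of $z$ forces the two distances to differ. Coordinate $k$ has about $\beta^k$ possible values, so the pigeonhole principle gives a $z$ with a very small image. Details are in Appendix A.3.

The two scores in (4) lie in the same row of the same attention matrix, and all degrees are equal. The bound therefore also applies to a decoder that is given the degrees, the graph size or the spectrum.

## 4 Comparison of Results

**Baselines:** Table 1 lists the closest guarantees. The most explicit is Theorem 2 of Jing and Meister (2023): on graphs of diameter $R$, the distance equals $\lceil\log_t (I-tA)^{-1}[i,j]\rceil$ whenever $0<t<1/(\Delta+\Delta^{R-1})$. On a path, the entries at distances $R-1$ and $R$ are then both $O(\Delta^{-(R-1)^2})$, which gives the figure in the table.

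*Table 1: Recovering distances up to $R$, to leading order.*

| Result | Channels | Construction depends on | Bits per score |
|---|---|---|---|
| Garg (2024) | $1$ | $n$ | not bounded |
| Ma et al. (2023) | $R+1$ | $n,R$ | not stated |
| Jing and Meister (2023) | $1$ | $\Delta$, diameter | at least $R^2\log_2\Delta$ |
| Filter (3) | $1$ | $\Delta$ | $\frac12R^2\log_2\frac\Delta2$ |
| Proposition 2 | $H$ | $\Delta,R,H$ | $\max\{R,\frac{R^2}{2H}\}\log_2\frac\Delta2$ |

For even $\Delta$, the last two rows are optimal among all filters.

**Range at a given precision:** Let $\Delta$ be even and put $p'=p/\log_2(\Delta/2)$. With $p$ bits per score, all distances can be resolved up to $(1+o(1))\min\{p',\sqrt{2Hp'}\}$ and no further. Channels beyond $R/2$ give no leading-order gain. The profile also matters: for fixed $\Delta$, one channel needs $\Theta(R)$ bits for the mask $\mathbf 1[d\le R]$ but $\Theta(R^2)$ bits for the truncated distance.

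**Fixed graph size:** Adding a disjoint path changes no existing score. The last part of Proposition 3 therefore applies to filters chosen for one particular $n$, once $n$ exceeds a constant multiple of $\Delta^5R^6$.

**Limitations:** For odd $\Delta$, the constants in Proposition 2(2) differ by a factor of at most $1.17$. For general jump sets we determine only the order of the precision. Our graphs attaining the sharp constant have size exponential in $R$. Precision here means worst-case absolute error in the scores, not relative error. The lower bounds concern decoding one pair from its scores, and do not cover computation over several layers.

## 5 Related Work

**Expressivity of spectral encodings:** Zhang et al. (2024) and Black et al. (2024) compare spectral and distance encodings through Weisfeiler–Leman tests, and Flora et al. (2026) study their truncations. These comparisons treat distinct real numbers as distinguishable. Bianchi (2026) studies conditioning and rounding in particular families of filters. To our knowledge, no earlier work bounds the distance margin over all filters.

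**Distances from matrix functions:** The idea that the first nonvanishing term of a power series reveals the distance appears for resolvents in Crane et al. (2013) and Jing and Meister (2023), and for heat kernels in Steinerberger (2018). These methods use a small parameter that depends on the graph or tends to zero. The filter (3) uses the same idea, with Chebyshev coefficients whose successive ratios tend to zero.

**Tools used in the proofs:** The relation between signed graphs and 2-lifts is standard (Bilu and Linial, 2006). Turning commuting averaging operators into random edge deletions is the lamplighter–percolation correspondence of Lehner et al. (2008). Removing orthogonal labels along a path is the change of basis in Kitaev's clock construction (Kitaev et al., 2002). The pigeonhole step is Dirichlet's. Lemma 2 is an inequality form of a theorem of Straight and Schillo (1979), and we prove it by the usual pairing recursion; see also Büchel et al. (2018). The constant $\rho$ also governs the maximum number of shortest paths between two nodes (Benjamini and Tzalik, 2023).

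## 6 Conclusion

One spectral attention head with a fixed filter expresses every convergent distance profile exactly, on bounded-degree graphs of all sizes. Resolving distances up to $R$ costs quadratically many bits in $R$, whichever filter is used, and additional channels share this cost until it becomes linear. The exact constants for odd degree bounds and general jump sets remain open.

## A Proofs

### A.1 Proposition 1

**Notation:** Let $J$ be a set of nonnegative integers. For a pair $(i,j)$ in a graph of $\mathbb G_\Delta$, let $\kappa$ be the least element of $J$ that is at least $SPD[i,j]$, or $\infty$ if there is none. We use one of two choices of polynomials $p_k$ and a number $\theta\ge3/2$:

- **(a)** $J=\{0,\dots,R\}$ or $J=\{0,1,\dots\}$, with $p_k=T_k$ and $\theta=\Delta/2$.
- **(b)** $J$ is arbitrary, with $p_0=1$, $p_k=(x^k+x^{k-1})/2$ for $k\ge1$, and $\theta=\Delta$.

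In both cases $\deg p_k\le k$, $|p_k|\le1$ on $[-1,1]$, and
$$\kappa=k\ \Longrightarrow\ p_k(N)[i,j]\ge\theta^{-k}/2.\tag{5}$$
For (a) this is (2). For (b), a shortest path can be extended to a walk of length $k$ or $k-1$ by going back and forth along an edge.

**Lemma 1.** *For $C\subseteq J$ and $k\in C$, put*
$$a_k=\frac12\prod_{l\in C,\ l<k}\frac1{9\theta^l},\qquad b_k=\frac{a_k}{8\theta^k},\qquad g_C=\sum_{k\in C}a_kp_k.$$
*Then $g_C$ is continuous and bounded by $1$ on $[-1,1]$. For $k\in C$, we have $g_C(N)[i,j]\ge3b_k$ if $\kappa=k$, and $|g_C(N)[i,j]|\le b_k$ if $\kappa>k$.*

*Proof:* Successive coefficients decrease by a factor of at least $9$. Hence $\sum a_k\le9/16$ and
$$\sum_{l\in C,\ l>k}a_l\le\frac{a_k}{9\theta^k}\cdot\frac98=b_k.$$
If $\kappa>k$, then $SPD[i,j]>k$. The terms with $l\le k$ vanish, and (1) bounds the rest by $b_k$. If $\kappa=k$, every $l\in C$ below $k$ is less than $SPD[i,j]$, so those terms vanish. Term $k$ is at least $4b_k$ by (5), and the rest sum to at least $-b_k$. ∎

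**1 implies 2.** Use (a) with $C=J=\{0,1,\dots\}$. This gives the filter (3), with $b_k=9^{-k}\theta^{-k(k+1)/2}/16$. Define the ramps
$$\psi_k(s)=\frac{\mathrm{ReLU}(s-\frac32b_k)-\mathrm{ReLU}(s-\frac52b_k)}{b_k}.$$
A pair at distance $d\le k$ has $s\ge3b_d\ge3b_k$, and a pair at distance $d>k$ has $s\le b_k$. Thus $\psi_k(s)=\mathbf 1[d\le k]$, even if $s$ is perturbed by at most $b_k/2$. Set
$$\phi_1(s)=f(\infty)+\sum_{k\ge0}\big(f(k)-f(k+1)\big)\psi_k(s).\tag{6}$$
For $s\le0$ this is $f(\infty)$. For $s>0$ we have $\psi_k(s)=1$ for all large $k$, so the series converges by statement 1. At the score of a pair at distance $d$, it telescopes to $f(d)$.

The intervals $[\frac32b_k,\frac52b_k]$ are disjoint. On the $k$-th interval $\phi_1$ passes linearly from $f(k+1)$ to $f(k)$, and it is constant on the gaps between them. It is therefore continuous for $s>0$, and statement 1 gives continuity at $0$.

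**2 implies 3.** This is immediate.

**3 implies 1.** A disconnected pair has score $0$, so $|\phi_1(0)-f(\infty)|\le\epsilon$. Let $s_d$ be the score of the endpoints of a path with $d$ edges. By (1), $|s_d|\le\sup|g-p|$ for every polynomial $p$ of degree less than $d$. The Weierstrass theorem gives $s_d\to0$. Hence $\limsup_d|f(d)-f(\infty)|\le2\epsilon$ for every $\epsilon>0$.

**Finite range.** Only the jumps of $f$ contribute to (6), each with two ReLU units. Replace (3) by a continuous piecewise-linear function within $b_R/2$ of it on $[0,2]$. This is a ReLU network with one hidden layer. By (1), every score moves by at most $b_R/2$, so no output changes.

**Unbounded degree.** Fix $d\ge1$, and let $N_d$ be the normalized adjacency matrix of a path with $d$ edges. Replace each node by $t$ copies and each edge by $K_{t,t}$. The new matrix is $N_d\otimes E$, where $E$ is the projection with all entries $1/t$. Since
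$$g(N_d\otimes E)=g(N_d)\otimes E+g(0)\,I\otimes(I-E),$$
copies of the two endpoints have distance $d$ and score $s_d/t$. Letting $t\to\infty$ in statement 3 gives $|f(d)-f(\infty)|\le2\epsilon$ for every $\epsilon>0$. ∎

### A.2 Proposition 2

**Lemma 2.** *Let $n,H,M$ be nonnegative integers with $M\ge n$ and $HM\ge n(n+1)/2$. Then the numbers $1,\dots,n$ can be placed in $H$ bins, each with sum at most $M$.*

*Proof:* We induct on $n$, the case $n=0$ being trivial. Each reduction below lowers the total capacity and the remaining sum by the same amount, so it preserves the second hypothesis.

**Case 1: $M\ge2n$.** If $n\le2H$, put at most two numbers in each bin. Otherwise put $n+1-h$ and $n-2H+h$ in bin $h$, for $h=1,\dots,H$. This leaves the numbers up to $n'=n-2H$ and capacity $M'=M-(2n-2H+1)$ per bin. Induction applies, because $4H\ge 2n(n+1)/M$ gives
$$M'-n'=M+4H-3n-1\ge\frac{(M-2n)(M-n-1)}M\ge0.$$

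**Case 2: $n\le M<2n$.** For each $k$ with $M/2<k\le n$, fill one bin with $k$ and $M-k$, omitting a zero. The capacity hypothesis ensures that there are enough bins. What remains are the numbers up to $n'=\max\{0,M-n-1\}<M/2<n$, together with $M/2$ if $M$ is even. If $M$ is odd, apply induction to the unused bins. If $M$ is even, split each unused bin into two bins of capacity $M/2$, fill one of these with $M/2$, and apply induction to the others. ∎

**Upper bounds.** Partition the jump set $J$ into sets $C_1,\dots,C_H$, possibly empty, and use $g_{C_h}$ in channel $h$. Since $f(SPD[i,j])=f(\kappa)$, two pairs with different values of $f$ have different values of $\kappa$. Let $k$ be the smaller one, and let $k\in C_h$. By Lemma 1 and $\theta^6>9$, the scores in channel $h$ differ by at least
$$2b_k\ge\prod_{l\in C_h}\frac1{9\theta^l}\ge\theta^{-\sum_{l\in C_h}(l+6)}.$$
Call $\sum_{l\in C_h}(l+6)$ the load of channel $h$. Then $P$ is at most the maximum load times $\log_2\theta$.

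For part 1, use (b) and assign each jump in turn to a channel of least load. The maximum load is at most $(m+6|J|)/H+R+6$. Since $m\ge|J|(|J|-1)/2$ and $m\ge R$,
$$|J|\le1+\sqrt{2m}=O(m/\sqrt R),\tag{7}$$
and the bound follows.

For part 2, use (a) and Lemma 2 with $n=R+6$. The maximum load is at most
$$\max\Big\{R+6,\ \Big\lceil\frac{(R+6)(R+7)}{2H}\Big\rceil\Big\}=(1+O(1/R))\max\Big\{R,\frac{R^2}{2H}\Big\}.$$
By Lemma 1, the filter (3) has margin at least $2b_R=9^{-R}(\Delta/2)^{-R(R+1)/2}/8$. This proves the claim for $H=1$.

**Lower bounds.** The two pairs in Proposition 3 have different values of $f$, so $P\ge\max\{R-6r,m'/H\}\log_2\rho$. Here $r=O(\log R)$, and (7) gives $m'\ge m-(6r+2)|J|=(1-o(1))m$. In part 2, $m=R(R+1)/2$. ∎

### A.3 Proposition 3

**Notation:** Put $K=R-6r\ge2$, and apply $g$ to matrices channel by channel. If $M,M'$ are symmetric with spectra in $[-1,1]$, then
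$$MU=UM'\ \Longrightarrow\ g(M)U=Ug(M'),\tag{8}$$
because $g$ agrees with a polynomial on the union of the two spectra. No continuity of $g$ is needed.

A *signed graph* is a symmetric $\{0,\pm1\}$ matrix with zero diagonal. Its edges are the nonzero entries, and the sign of a walk is the product of the entries along it. Let $q_t=\lceil\Delta/2\rceil$ for odd $t$ and $q_t=\lfloor\Delta/2\rfloor$ for even $t$, so that $q_t+q_{t+1}=\Delta$.

**Step 1: Wires.** For each of the two values of $\beta$, we give a finite set $\Omega$, a point $o\in\Omega$, and numbers $1\le\omega_t\le q_t$ with $\omega_1\cdots\omega_k\ge\beta^k$. For each $2\le k\le K+1$ we also give a collection of *wires of length $k$*. A wire is a sequence $B_1,\dots,B_k$ of $\{0,\pm1\}$ matrices indexed by $\Omega$, and its *weight* is $w=(B_1\cdots B_k)[o,o]$. The following properties will hold.

- **(W1)** Each row and column of $B_t$ has at most $q_t$ nonzero entries.
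- **(W2)** The matrices $U_t=B_t/\omega_t$ are commuting orthogonal projections, or else they are all orthogonal matrices.
- **(W3)** The weight is positive, and every nonzero product $B_1[o,x_1]B_2[x_1,x_2]\cdots B_k[x_{k-1},o]$ equals $+1$.
- **(W4)** For some integer $Q_k$ with $\beta^{k-2}\le Q_k\le\omega_1\cdots\omega_k$, every integer in $[0,Q_k]$ is the total weight of at most $\Delta k$ wires of length $k$, with repetitions allowed.

*The case $\beta=\rho$.* Let $\Omega=\prod_{t=1}^{K+1}\{0,\dots,q_t-1\}$, $o=0$ and $\omega_t=q_t$. Let $E_t$ be the operator that averages over coordinate $t$. These are commuting orthogonal projections, and $q_tE_t$ is a symmetric $0/1$ matrix with $q_t$ ones per row.

For $2\le\mu\le k$, define a wire as follows. For $t\le\mu$ put $B_t=q_tE_t$. For $t>\mu$ put $B_t=q_1E_1$ if $t$ is odd and $B_t=q_2E_2$ if $t$ is even. The product is $q_1\cdots q_k\,E_1\cdots E_\mu$, so the weight is $q_{\mu+1}\cdots q_k$. Properties (W1)–(W3) follow. Take $Q_k=q_3\cdots q_k$.

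*The case $\beta=\sqrt q$.* Let $\Omega=\{0,\dots,K+1\}\times\{0,\dots,q-1\}$, $o=(0,0)$ and $\omega_t=\sqrt q$. Let $W$ act as the identity on the first coordinate and as the Sylvester–Hadamard matrix of order $q$ on the second. That matrix is symmetric, has entries $\pm1$, has first row all ones, and squares to $qI$. Let $\Pi_t$ be the permutation that swaps $(0,y)$ with $(t,y)$ for every $y\ne0$.

For $0\le\mu\le\lfloor k/2\rfloor$, define a wire by $B_t=W$ for odd $t<2\mu$ and $B_t=W\Pi_t$ otherwise. Properties (W1) and (W2) are clear.

Consider a nonzero product in (W3). At step $t$ the first coordinate can change only between $0$ and $t$. Once it leaves $0$ it cannot return, so it stays $0$ throughout. Every step $W\Pi_t$ must then end at $o$. The product therefore consists of $\mu$ excursions $o\to(0,y)\to o$, each with $q$ choices and sign $+1$, followed by steps $o\to o$ of sign $+1$. This proves (W3), with weight $q^\mu$. Take $Q_k=q^{\lfloor k/2\rfloor}$.

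In both cases the weights form a chain from $1$ to $Q_k$ with at most $k$ terms, whose successive ratios are integers at most $\Delta$. Mixed-radix expansion gives (W4).

**Step 2: Adding wires exactly.** Joining wires in parallel would create walks that use several wires, and the score would not be additive. The next lemma makes the contributions of those walks cancel.

**Lemma 3.** *There are vectors $c_2,\dots,c_{K+1}\in[-1,1]^H$ with the following property. Take any nonempty list of at most $2^r$ wires, with lengths $k_\nu$, weights $w_\nu$ and chosen signs $\varepsilon_\nu$. Then some signed graph $S$ with maximum degree at most $\Delta$ and $O(4^rK|\Omega|)$ nodes has nodes $i,j$ such that*
$$g(S/\Delta)[i,j]=2^{-r}\sum_\nu\frac{\varepsilon_\nu w_\nu}{\omega_1\cdots\omega_{k_\nu}}\,c_{k_\nu}.\tag{9}$$
*For each $\nu$ there is a walk from $i$ to $j$ of length $6r+k_\nu$ and sign $\varepsilon_\nu$. Every shortest walk from $i$ to $j$ has length $6r+\min_\nu k_\nu$ and has the sign of one of the shortest wires.*

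*Proof:* We build a base graph whose edges are labelled by matrices on $\mathbb R^{\{0,1\}^r}\otimes\mathbb R^\Omega$. The matrix $S$ has the label of an oriented edge $xy$ in block $(x,y)$ and its transpose in block $(y,x)$.

Take two complete binary trees of depth $r$, with roots $v$ and $v'$. Name the two children of each internal node $+1$ and $-1$, so that the leaves of each tree are indexed by $\sigma\in\{\pm1\}^r$. Let $X_a$ be the permutation matrix that flips bit $a$ of $\{0,1\}^r$. Subdivide each edge from depth $a-1$ to a child named $\tau$ into three edges, labelled
$$I,\qquad(I+\tau X_a)\otimes I,\qquad I.$$
Assign distinct indices $\sigma$ to the wires. For a wire with sign $\varepsilon$, join the two leaves with its index by a path of $k$ edges, oriented towards the second tree and labelled $I\otimes\varepsilon B_1,\ I\otimes B_2,\dots,I\otimes B_k$. Put $i=(v,0,o)$ and $j=(v',0,o)$.

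The base graph has $O(2^rK)$ nodes. Degrees in $S$ are at most $1+\lceil\Delta/2\rceil$ over leaves, at most $3$ over the other tree nodes, and at most $q_t+q_{t+1}$ inside wires. All of these are at most $\Delta$.

*Walks.* A walk in $S$ projects to a base walk of the same length. The shortest base walks from $v$ to $v'$ are the direct paths through the shortest wires. Consider a walk from $i$ to $j$ over the direct path through any one wire, with index $\sigma$. Bit $a$ can change only on the two edges labelled $(I+\sigma_aX_a)\otimes I$. It therefore flips twice or never, and contributes sign $+1$. The $\Omega$-coordinate changes only along the wire, where it goes from $o$ to $o$. By (W3), such walks exist and all have sign $\varepsilon$. This proves the claims about walks.

*Scores.* The vectors $\chi_\sigma(x)=2^{-r/2}\prod_a\sigma_a^{x_a}$ form an orthonormal basis, with $X_a\chi_\sigma=\sigma_a\chi_\sigma$ and $\chi_\sigma(0)=2^{-r/2}$. In this basis $S=\bigoplus_\sigma S_\sigma$, and
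$$g(S/\Delta)[i,j]=2^{-r}\sum_\sigma g(S_\sigma/\Delta)[(v,o),(v',o)].\tag{10}$$
In $S_\sigma$, the label $(I+\tau X_a)\otimes I$ becomes $2I$ if $\tau=\sigma_a$ and $0$ otherwise. Within each tree, the root is thus connected only to the path leading to leaf $\sigma$ and to one pendant edge at each of the $r$ branching nodes on that path. If no wire has index $\sigma$, the roots are disconnected and the term in (10) is zero.

Otherwise, the component of the roots in the base graph is a tree, consisting of a path of $6r+k$ edges and $2r$ pendant edges. Conjugating by $-1$ on one side of the edge that carries $\varepsilon$ removes this sign and multiplies the term by $\varepsilon$. The labels are then $I$ or $2I$ outside the wire, and $\omega_tU_t$ on it.

Let $M_k$ be the scalar adjacency matrix of this tree, with the corresponding weights $1$, $2$ and $\omega_t$. Up to a relabelling that fixes the roots, it is the same for all $\sigma$ and all wires of length $k$. Its row sums are at most $\Delta$, so (1) gives
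$$c_k:=g(M_k/\Delta)[v,v']\in[-1,1]^H.$$
We claim that, once the sign is removed, the $(v,v')$ block of $g(S_\sigma/\Delta)$ is $c_kU_1\cdots U_k$.

- Suppose the $U_t$ are commuting projections, and diagonalize them simultaneously. On a common eigenvector with all eigenvalues $1$, the matrix acts as $M_k$. On any other common eigenvector, an edge between the roots is deleted and the entry is $0$. The claim follows because $U_1\cdots U_k$ is the projection onto the common $1$-eigenspace.
- Suppose the $U_t$ are orthogonal matrices. Let $V_x$ be the ordered product of those $U_t$ that lie on the path from $v$ to $x$. Conjugation by $\mathrm{diag}(V_x)$ turns the matrix into $M_k\otimes I$. The block is therefore $c_kV_v^TV_{v'}=c_kU_1\cdots U_k$.

Since $(U_1\cdots U_k)[o,o]=w/(\omega_1\cdots\omega_k)$, equation (10) gives (9). ∎

**Step 3: Choosing the wires.** Let $\mathcal K=\{k\ge2:k+6r\in J\}$, whose maximum is $K$. Define the linear map
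$$\Phi(z)=2^{-r}\sum_{k\in\mathcal K}\frac{z_k}{\omega_1\cdots\omega_k}\,c_k.$$
Put $Z=\prod_{k\in\mathcal K}Q_k\ge\beta^{m'}$. There are more than $Z$ integer vectors with $0\le z_k\le Q_k$ for all $k$. Their images lie in $[-\frac14,\frac14]^H$, because $2^{-r}K\le\frac14$.

Cut this cube into $\lfloor Z^{1/H}\rfloor^H\le Z$ equal cubes, each of side at most $Z^{-1/H}$. Two of the vectors have images in the same small cube. Their difference is an integer vector $z\ne0$ with $|z_k|\le Q_k$ and $\|\Phi(z)\|_\infty\le\beta^{-m'/H}$. Alternatively, the unit vector in coordinate $K$ has $\|\Phi(z)\|_\infty\le\beta^{-K}$. Taking the better choice gives
$$\|\Phi(z)\|_\infty\le\beta^{-\max\{K,\ m'/H\}}.\tag{11}$$

For each $k\in\mathcal K$, use (W4) to choose wires of length $k$ with total weight $|z_k|$, and give them all the sign of $z_k$. Let $k_0$ be the least index with $z_{k_0}\ne0$, let $\varepsilon$ be the sign of $z_{k_0}$, and put $\ell=6r+k_0\in J$. Add two identical wires of length $k_0+1$ with opposite signs; their contributions to (9) cancel. The number of wires is at most $2+\Delta\sum_{k=2}^Kk\le\Delta R^2\le2^r$.

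Lemma 3 now gives a signed graph with $g(S/\Delta)[i,j]=\Phi(z)$. All its shortest walks from $i$ to $j$ have length $\ell$ and sign $\varepsilon$, and some walk from $i$ to $j$ of length $\ell+1$ has sign $-\varepsilon$.

**Step 4: Removing the signs.** Replace each node $x$ of $S$ by two nodes $(x,+1)$ and $(x,-1)$. For each edge $xy$ and each $\tau=\pm1$, join $(x,\tau)$ to $(y,\tau S[x,y])$.

A *pad* is obtained from $K_{\Delta,\Delta}$ by deleting two edges $\xi\eta$ and $\xi\eta'$ and adding the edge $\eta\eta'$. Its node $\xi$ has degree $\Delta-2$ and all its other nodes have degree $\Delta$. For each $x$, take $\Delta-\deg_S(x)$ new pads, and join the node $\xi$ of each one to both $(x,+1)$ and $(x,-1)$. The resulting graph $G$ is simple and $\Delta$-regular, so $N=A/\Delta$.

Define $U$ on standard basis vectors by $Ue_x=e_{(x,+1)}-e_{(x,-1)}$. Contributions to the pads cancel, so $AU=US$. By (8), $g(N)U=Ug(S/\Delta)$. The entry in row $(i,+1)$ and column $j$ reads
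$$s[(i,+1),(j,+1)]-s[(i,+1),(j,-1)]=\Phi(z).\tag{12}$$

Project $G$ onto $S$ by sending $(x,\pm1)$ and the pads of $x$ to $x$. Each edge of $G$ maps to an edge or to a single node. A walk of length at most $\ell$ from $(i,+1)$ to a copy of $j$ must therefore have length exactly $\ell$, avoid the pads, and lift a shortest walk of $S$. It thus ends at $(j,\varepsilon)$. Conversely, the walks found in Step 3 lift to $G$. Hence
$$SPD[(i,+1),(j,\varepsilon)]=\ell,\qquad SPD[(i,+1),(j,-\varepsilon)]=\ell+1.$$

Passing to the connected component of these three nodes changes neither their scores nor their distances. Equations (11) and (12) now give (4).

Finally, for $\beta=\sqrt q$ we have $|\Omega|=O(\Delta R)$ and $2^r\le2\Delta R^2$, so $S$ has $O(\Delta^3R^6)$ nodes. The graph $G$ has at most $2+2\Delta^2$ times as many, which is $O(\Delta^5R^6)$. ∎
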